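\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{The nonlinear phase diagram of one-call reflection splittings on monotone inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Shehu proved that the step-size bound $\frac1{2L}$ for forward-reflected-backward splitting cannot be enlarged, computed the thresholds of a family of planar linear instances, and left the nonlinear version of this phase diagram open. We determine the exact step-size constant for every class of inclusions $0\in Ax+Bx$ specified by Lipschitz and strong monotonicity moduli of the two operators. In each class the worst instance is a pair of scaled rotations of the plane, and the reflected--forward--backward method has the same constant. For example, both methods converge for all monotone $A$ and $B$ with Lipschitz constants $\gamma L\le L$ and $L$ if and only if $\lambda L<1/\sqrt{(1+\gamma)(3-\gamma)}$. If $A$ is also strongly monotone, the exact nonlinear constant is the root of Shehu's cubic.
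\end{abstract}

\section{Result}

We look for a zero of $A+B$ in a real Hilbert space $\mathcal H$ by the \emph{forward-reflected-backward} (FRB) iteration
\begin{equation}\label{eq:frb}
x_{k+1}=J_{\lambda A}\bigl(x_k-2\lambda B(x_k)+\lambda B(x_{k-1})\bigr)
\end{equation}
or by the \emph{reflected--forward--backward} (RFB) iteration
\begin{equation}\label{eq:rfb}
x_{k+1}=J_{\lambda A}\bigl(x_k-\lambda B(2x_k-x_{k-1})\bigr).
\end{equation}
For maximally monotone $A$ and monotone $L$-Lipschitz $B$, weak convergence was proved for \eqref{eq:frb} with $\lambda L<\frac12$ by Malitsky and Tam \cite{MT}, and for \eqref{eq:rfb} with $\lambda L<\sqrt2-1$ by Cevher and V\~u \cite{CV}. Shehu \cite[Theorem~1]{Sh} showed that both schemes can fail once $\lambda L\ge\frac12$, which identifies the exact FRB constant of this one class.

We treat a four-parameter family of classes. Fix $a\in[0,\infty)$, $K\in[a,\infty]$, $L\in(0,\infty)$ and $b\in[0,L]$. Let $\mathcal C(a,K,b,L)$ consist of all pairs $(A,B)$, on all real Hilbert spaces, such that $\zer(A+B)\ne\varnothing$ and
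\begin{itemize}
\item $A$ is maximally monotone, $a$-strongly monotone and, if $K<\infty$, a $K$-Lipschitz map on $\mathcal H$;
\item $B\colon\mathcal H\to\mathcal H$ is $b$-strongly monotone and $L$-Lipschitz.
\end{itemize}
Modulus $0$ means monotone, so the class of \cite{MT,CV,Sh} is $\mathcal C(0,\infty,0,L)$. Put
\[
\Omega(a,K)=\{\alpha\in\CC:\ \re\alpha\ge a,\ |\alpha|\le K\}.
\]
The multiplications by $\alpha\in\Omega(a,K)$ and $\beta\in\Omega(b,L)$ on $\CC=\R^2$ form a member of the class, which we call a \emph{planar pair}. With $E=|\alpha|^2-|\beta|^2$, define
\begin{equation}\label{eq:cubic}
\begin{split}
\Pi_{\alpha,\beta}(\lambda)={}&\bigl(E^2-4|\beta|^2|\alpha+\beta|^2\bigr)\lambda^3+4E\re(\alpha+\beta)\,\lambda^2\\
&+\bigl(|\alpha+\beta|^2+4\re\alpha\,\re(\alpha+\beta)\bigr)\lambda+2\re(\alpha+\beta).
\end{split}
\end{equation}
We shall see that for $\alpha+\beta\neq0$ this polynomial has at most one positive root. Call it $\lambda^\star(\alpha,\beta)$, and put $\lambda^\star(\alpha,\beta)=\infty$ if there is none or if $\alpha+\beta=0$. For $\beta=i$, \eqref{eq:cubic} is the cubic of \cite[Theorem~4]{Sh}.

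\begin{theorem}[exact step-size constant of every class]\label{thm:main}
Let
\[
\Lambda=\Lambda(a,K,b,L)=\inf\bigl\{\lambda^\star(\alpha,\beta):\ \alpha\in\Omega(a,K),\ \beta\in\Omega(b,L)\bigr\}.
\]
\begin{enumerate}
\item[(i)] If $0<\lambda<\Lambda$, then for every $(A,B)\in\mathcal C(a,K,b,L)$ and all initial data, both \eqref{eq:frb} and \eqref{eq:rfb} converge weakly to a zero $x_\star$ of $A+B$. If $a+b>0$, then
\[
\|x_k-x_\star\|\le C\varrho^k\bigl(\|x_0-x_\star\|+\|x_{-1}-x_\star\|\bigr),
\]
where $C$ and $\varrho<1$ depend only on $\lambda,a,K,b,L$.
\item[(ii)] If $\Lambda<\infty$, the infimum is attained. On a minimizing planar pair, with initial data outside a proper subspace, both schemes fail to converge for $\lambda=\Lambda$ and diverge geometrically for $\lambda>\Lambda$.
\item[(iii)] $\Lambda=\infty$ if and only if $a\ge3L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We assume $a+b>0$ here. The case $a=b=0$ is Theorem~\ref{thm:curve}. The plan for (i) is to enlarge the class until a planar pair reaches the stability boundary, and to turn the Lagrange multipliers of that pair into an inequality for all nonlinear instances.

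\step{Step 1: planar pairs.}
For $\re\alpha,\re\beta\ge0$, let $r_1,r_2$ be the roots of
\[
\chi_{\alpha,\beta}(r)=(1+\alpha)r^2-(1-2\beta)r-\beta,
\]
and let $\rho(\alpha,\beta)=\max\{|r_1|,|r_2|\}$. On the pair $(\alpha,\beta)$ both schemes are the linear recursion with characteristic polynomial $\chi_{\lambda\alpha,\lambda\beta}$. By Vieta's formulas, the Schur--Cohn determinant is
\begin{equation}\label{eq:schur}
\begin{split}
\Delta(\alpha,\beta):={}&|1+\alpha|^4(1-|r_1|^2)(1-|r_2|^2)|1-r_1\bar r_2|^2\\
={}&(|1+\alpha|^2-|\beta|^2)^2-|1+\bar\alpha-\beta-2\beta(\bar\alpha+\bar\beta)|^2\\
={}&2\re(\alpha+\beta)(1+2\re\alpha+2E)+(1-4|\beta|^2)|\alpha+\beta|^2+E^2 .
\end{split}
\end{equation}
Thus $\Delta(\lambda\alpha,\lambda\beta)=\lambda\Pi_{\alpha,\beta}(\lambda)$.

Let $\alpha+\beta\ne0$. The constant coefficient of $\Pi_{\alpha,\beta}$ is nonnegative and the linear one is positive. If $E\ge0$, the quadratic coefficient is nonnegative. If $E<0$, it is nonpositive, and the cubic coefficient is negative because $|E|<2|\beta||\alpha+\beta|$. By Descartes' rule, $\Pi_{\alpha,\beta}$ is positive on $(0,\lambda^\star)$ and negative on $(\lambda^\star,\infty)$. For small $\lambda$ one characteristic root is near $0$. Continuity of the roots and \eqref{eq:schur} now give
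\begin{equation}\label{eq:tri}
\rho(\lambda\alpha,\lambda\beta)<1,\ =1,\ >1\qquad\text{for}\qquad\lambda<\lambda^\star,\ \lambda=\lambda^\star,\ \lambda>\lambda^\star,\quad\text{respectively}.
\end{equation}
Also $r=1$ is never a root, since $\chi_{\alpha,\beta}(1)=\alpha+\beta$. This proves (ii) apart from attainment.

If $a<3L$, the pair $(a,L)$ has the root $-1$ at $\lambda=2/(3L-a)$, so $\Lambda<\infty$. If $a\ge3L$, every pair has $E\ge2|\beta||\alpha+\beta|$, so \eqref{eq:cubic} has no negative coefficient. This proves (iii).

\step{Step 2: identities and certificates.}
A unimodular root $1/q$ of $\chi_{\alpha,\beta}$ corresponds to a point of the manifold
\[
\mathcal M=\{(\alpha,\beta,q)\in\CC^3:\ |q|=1,\ \alpha=q-1-q(2-q)\beta\}.
\]
On $\mathcal M$ we write $q=e^{i\theta}$ and
\begin{gather*}
t=1-\cos\theta,\qquad s=\sin\theta,\qquad h=|2-q|^2=1+4t,\\
\zeta=q\beta,\qquad R=-1-2\re\zeta,\qquad U=|1+\zeta|^2=|\beta|^2-R .
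\end{gather*}
The defining equation can be rewritten as $\alpha+\beta=q-1-2t\zeta$, as $1-\alpha=(2-q)(1+\zeta)$, and as $1+\alpha+2\zeta=q(1+\zeta)$. Therefore
\begin{equation}\label{eq:id}
\re(\alpha+\beta)=tR,\quad |1-\alpha|^2=hU,\quad |1+\alpha+2\zeta|^2=U,\quad |1+\alpha-q|^2=h|\beta|^2 .
\end{equation}
In particular, on $\mathcal M$,
\begin{equation}\label{eq:half}
\re(\alpha+\beta)>0\quad\Longrightarrow\quad t>0,\quad R>0,\quad |\beta|\ge-\re\zeta>\tfrac12 .
\end{equation}
Hence $\Lambda\ge\frac1{2L}$. Since $|\alpha|\le2+3|\beta|$ on $\mathcal M$, minimizing sequences are bounded when $\Lambda<\infty$. A limit point has $\rho(\Lambda\alpha,\Lambda\beta)=1$, so it attains the infimum by \eqref{eq:tri}. This completes (ii).

Let $(\sigma,\kappa,\mu,\ell)$ be scaled moduli, such as $\lambda(a,K,b,L)$. Put $\mathcal S=\Omega(\sigma,\kappa)\times\Omega(\mu,\ell)$ and introduce the slacks
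\[
\delta_1=\re\alpha-\sigma,\quad \delta_2=\kappa^2-|\alpha|^2,\quad \varepsilon_1=\re\beta-\mu,\quad \varepsilon_2=\ell^2-|\beta|^2 .
\]
The slack $\delta_2$ is omitted, and its multiplier is zero, if $\kappa=\infty$. Let $j=0$ for FRB and $j=1$ for RFB. A \emph{certificate} is a function
\begin{equation}\label{eq:cert}
\Psi=m_1(t)\delta_1+m_2(t)\delta_2+h^j\bigl(m_3(t)\varepsilon_1+m_4(t)\varepsilon_2\bigr)
\end{equation}
such that $\Psi\le0$ on all of $\mathcal M$, each $m_i$ is affine with nonnegative coefficients, and $m_4\not\equiv0$. Note that if $\Psi$ is an FRB certificate with constant $m_1,m_2$, then $h\Psi$ is an RFB certificate.

Call the moduli \emph{critical} if $\sigma+\mu>0$, $\sigma<\kappa$, $\mu<\ell$ and $\max_{\mathcal S}\rho=1$. A \emph{touching point} is a point $(\alpha_*,\beta_*,q_*)\in\mathcal M$ with $(\alpha_*,\beta_*)\in\mathcal S$. Steps 3--6 prove the following.

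\medskip\noindent
\emph{Claim. For critical moduli both schemes have a certificate, and every touching point satisfies $\re\alpha_*=\sigma$ and $|\beta_*|=\ell$.}
\medskip

Fix a touching point, and mark values there by a star. Conjugating if necessary, we assume $s_*\ge0$. By \eqref{eq:half}, $q_*\ne1$. We shall use the following fact:
\begin{equation}\label{eq:push}
\text{at any touching point,}\quad \alpha\notin\operatorname{int}\Omega(\sigma,\kappa)\quad\text{and}\quad\beta\notin\operatorname{int}\Omega(\mu,\ell).
\end{equation}
Otherwise we could move $q$ slightly into the unit disk and solve $\alpha=q-1-q(2-q)\beta$ for the interior variable. This would give a pair in $\mathcal S$ with $\rho>1$.

\step{Step 3: the case $q_*=-1$.}
Here $2+\alpha_*-3\beta_*=0$. On the other hand, $\rho(\sigma,\ell)\le1$ gives $\chi_{\sigma,\ell}(-1)=2+\sigma-3\ell\ge0$. Hence $\re\alpha_*=\sigma$ and $\beta_*=\ell=(2+\sigma)/3$.

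For $\theta$ near $\pi$, consider the point of $\mathcal M$ with $\alpha=\sigma+is$ and $\beta=-(\sigma+t)/(q(2-q))$. It has $\alpha\in\Omega(\sigma,\kappa)$ and $\re\beta>\mu$, so $|\beta|\ge\ell$ by \eqref{eq:push}. Thus the convex function $\sigma+t-\ell\sqrt{1+4t}$ on $[0,2]$ has a local minimum $0$ at $t=2$, and is nonnegative throughout. Since $\delta_1\le-(\sigma+t)+\sqrt h\,|\beta|$ on $\mathcal M$, we get
\[
\delta_1+\frac{\sigma+t}{2\ell^2}\,\varepsilon_2\le-\frac{\sigma+t}2\Bigl(1-\frac{|\beta|}\ell\Bigr)^2\le0 .
\]
This is an FRB certificate with constant $m_1,m_2$, which proves the Claim in this case.

\step{Step 4: multipliers when $s_*>0$.}
The $q$-derivative of $1-q+\alpha+q(2-q)\beta$ is $2\beta(1-q)-1$. It can vanish on $\mathcal M$ only where $\re\zeta=-\frac14$, which \eqref{eq:half} excludes at the touching point. So near $(\alpha_*,\beta_*)$ the root $q(\alpha,\beta)$ is holomorphic, and both of its partial derivatives are nonzero.

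The function $|q(\alpha,\beta)|$ has a local minimum on $\mathcal S$ at $(\alpha_*,\beta_*)$. The slacks are concave and Slater's condition holds. The Karush--Kuhn--Tucker theorem gives $M,N,P,Q\ge0$, each zero unless its slack vanishes at $(\alpha_*,\beta_*)$, such that
\[
\Psi_0=M\delta_1+N\delta_2+P\varepsilon_1+Q\varepsilon_2
\]
has the same gradient there as $|q(\alpha,\beta)|$. Hence $(M,N)\ne0$ and $(P,Q)\ne0$, and $\Psi_0|_{\mathcal M}$ vanishes and is stationary at the touching point.

Put
\[
m=M+2N>0,\qquad p=P+4N,\qquad d=p-m,\qquad \ell_*=|\beta_*| .
\]
Up to a constant, $M\delta_1+N\delta_2$ equals $m\re(1+\alpha)-N|1+\alpha|^2$. Substituting $1+\alpha=q-(2-q)\zeta$ and $\beta=\bar q\zeta$ gives, in the coordinates $(\theta,\zeta)$ of $\mathcal M$,
\begin{equation}\label{eq:psi0}
\Psi_0=(Nh+Q)(\ell_*^2-|\zeta|^2)-\re(\bar G\zeta)-D(t),\qquad G=2(N+mt)-dq,
\end{equation}
where $D$ is affine with slope $D'=m+4N\ell_*^2$.

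Stationarity in $\zeta$ reads $2(Nh_*+Q)\zeta_*=-G_*$. We have $G_*\ne0$, because $s_*>0$ and $mt_*>0$. So we may rescale the multipliers to have $Nh_*+Q=1$. Then
\begin{equation}\label{eq:zeta}
\zeta_*=-\tfrac12G_*=-(N+mt_*)+\tfrac d2q_*,\qquad \im\beta_*=(N+mt_*)s_*>0 .
\end{equation}

We also have $\im\alpha_*>0$. Indeed, $\Delta\ge0$ on $\mathcal S$ and $\Delta(\alpha_*,\beta_*)=0$. By \eqref{eq:schur}, $\Delta(\alpha,\beta_*)$ is a polynomial in $\re\alpha$ and $|\alpha|^2$, minus $\im\alpha$ times the positive number $2(4\ell_*^2-1)\im\beta_*$. If $\im\alpha_*<0$, then $\Delta(\bar\alpha_*,\beta_*)<0$, a contradiction. If $\alpha_*$ is real, take $\alpha=\alpha_*+i\tau$ when $\alpha_*<\kappa$, and $\alpha=\alpha_*e^{i\tau}$ when $\alpha_*=\kappa$. For small $\tau>0$ this again gives a point of $\mathcal S$ with $\Delta<0$.

\step{Step 5: the case $s_*>0$, $d\le0$.}
Now $m\ge p\ge4N$. Thus $M>0$, and so $\re\alpha_*=\sigma$. With $w=2N-d\ge2N$, we have
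\[
|G|^2=\varphi(t):=w^2+4(mw+Nd)t+4mp\,t^2,
\]
and all three coefficients are nonnegative. From \eqref{eq:zeta}, the vanishing of $\Psi_0$, and stationarity in $\theta$,
\begin{equation}\label{eq:tangent}
\varphi(t_*)=4\ell_*^2,\qquad D(t_*)=2\ell_*^2,\qquad \varphi'(t_*)=4D' .
\end{equation}
Comparing coefficients verifies the polynomial identity
\[
\varphi-\tfrac14\varphi'h+mNh^2=-P(N-d+2mt+4mt^2).
\]
At $t_*$, by \eqref{eq:tangent} and $1-Nh_*=Q$, it becomes
\[
Q\,(mh_*-4\ell_*^2)=P\,(N-d+2mt_*+4mt_*^2).
\]
The last bracket is positive and $(P,Q)\ne0$. Hence $Q>0$, so $\ell_*=\ell$, and $mh_*\ge4\ell^2$. Since $Nh_*\le1$, it follows that
\begin{equation}\label{eq:slope}
m\ge4N\ell^2 .
\end{equation}

By \eqref{eq:tangent}, $D^2-\ell^2\varphi=(D'^2-4mp\ell^2)(t-t_*)^2$, and
\begin{equation}\label{eq:disc}
D'^2-4mp\ell^2=\tfrac1{16}\varphi'(t_*)^2-mp\,\varphi(t_*)=(mw+Nd)^2-mpw^2=d^2(N^2+mw)\ge0 .
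\end{equation}
As $\varphi>0$ for $t>0$ and $D(t_*)>0$, we obtain $D\ge\ell\sqrt\varphi$ on $[0,2]$. Define $m_4(t)=D(t)/(2\ell^2)-Nh$, so that $m_4(t_*)=Q>0$. By \eqref{eq:psi0},
\[
M\delta_1+N\delta_2+P\varepsilon_1+m_4\varepsilon_2=-\frac{D}{2\ell^2}(\ell^2+|\zeta|^2)-\re(\bar G\zeta)\le\Bigl(\sqrt\varphi-\frac D\ell\Bigr)|\zeta|\le0 .
\]

It remains to check the coefficients of $m_4$. Its slope is $(m-4N\ell^2)/(2\ell^2)$, which is nonnegative by \eqref{eq:slope}. Its constant term is at least $w/(2\ell)-N$, which is nonnegative if $\ell\le1$. If $\ell>1$, rewrite \eqref{eq:disc} as $(m-4N\ell^2)^2\ge4mP\ell^2$. Together with $0\le m-4N\ell^2\le m$, this gives $P\le m-4N\ell^2$. Hence
\[
w=m-P-2N\ge4N\ell^2-2N\ge2N\ell,
\]
as required. We have an FRB certificate with constant $m_1,m_2$, and the Claim holds in this case.

\step{Step 6: the case $s_*>0$, $d>0$.}
Now $\im\zeta_*>0$, so $U_*>0$. For the moment replace $(\sigma,\kappa,\mu,\ell)$ by $(\re\alpha_*,|\alpha_*|,\re\beta_*,|\beta_*|)$, so that all four slacks vanish at the touching point. We show below that this changes nothing. The first two identities in \eqref{eq:id} give
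\[
t(R-R_*)=\delta_1+\varepsilon_1-R_*(t-t_*),\qquad h(R-R_*)=2\delta_1+\delta_2-h\varepsilon_2+4U_*(t-t_*).
\]
Put $\omega=R_*h+4U_*t=R_*+4\ell^2t$. Elimination yields
\begin{align}
\omega\,(R-R_*)&=(2R_*+4U_*)\delta_1+R_*\delta_2+4U_*\varepsilon_1-R_*h\varepsilon_2,\label{eq:elimR}\\
\omega\,(t-t_*)&=(1+2t)\delta_1-t\delta_2+h\varepsilon_1+th\varepsilon_2.\label{eq:elimt}
\end{align}

\emph{The FRB certificate.} Define the positive numbers
\[
\eta=\frac{2\im\zeta_*}{\im\alpha_*},\qquad \psi=R_*+\eta\sigma,\qquad \Gamma=2+\eta+2\psi .
\]
Then $\xi=1+2\zeta-\eta\alpha+\psi$ vanishes at the touching point. We have $|1+2\zeta|^2=4|\beta|^2-2R-1$, and the third identity in \eqref{eq:id} gives $2\re(\bar\alpha(1+2\zeta))=1+R-3|\beta|^2-|\alpha|^2$. Expanding the square,
\[
-|\xi|^2=2\eta\psi\,\delta_1+\eta(1+\eta)\delta_2+(4+3\eta)\varepsilon_2+\Gamma(R-R_*).
\]
Multiply by $\omega$ and use \eqref{eq:elimR}:
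\begin{equation}\label{eq:certF}
\begin{split}
-\omega|\xi|^2={}&\bigl[2\eta\psi\omega+\Gamma(2R_*+4U_*)\bigr]\delta_1+\bigl[\eta(1+\eta)\omega+\Gamma R_*\bigr]\delta_2\\
&+4\Gamma U_*\,\varepsilon_1+\bigl[2(1+\eta-\psi)R_*h+4(4+3\eta)U_*t\bigr]\varepsilon_2 .
\end{split}
\end{equation}
Here
\[
(1+\eta-\psi)\im\alpha_*=2\im\bigl((1+\zeta_*)(1-\bar\alpha_*)\bigr)=2U_*s_*>0 .
\]
So the four multipliers in \eqref{eq:certF} have nonnegative coefficients and are positive at $t_*$.

The left side of \eqref{eq:certF} is stationary at the touching point, and the slacks vanish there. Hence the right side remains stationary on $\mathcal M$ when its multipliers are frozen at $t_*$. Locally $\mathcal M$ is a graph over the hypersurface $|q(\alpha,\beta)|=1$, so the gradient of the frozen function is a multiple of $\nabla\Psi_0$. The gradients of the four slacks are independent, because $\alpha_*$ and $\beta_*$ are not real. Therefore \emph{the frozen multipliers are proportional to $(M,N,P,Q)$}.

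It follows that $M,N,P,Q>0$. Thus $\kappa<\infty$ and all four original constraints are active, so the replacement of the moduli changed nothing. Consequently \eqref{eq:certF} is an FRB certificate.

\emph{The RFB certificate.} By \eqref{eq:zeta}, $\zeta_*=-u+vq_*$ with $u,v>0$. Since $q^2=2(1-t)q-1$,
\[
1+\alpha_*=c_0+c_1q_*,\qquad c_0=2u-v,\qquad c_1=1-u-2vt_* .
\]
Imaginary parts show that $c_1>0$. Hence
\[
0<c_1<1,\qquad c_0c_1<2u(1-u)\le\tfrac12<2\ell^2,\qquad c_0+c_1-1=\sigma+c_1t_*>0 .
\]
Let $\xi'=1+\alpha-c_0-c_1q$ and $\nu=2c_1(c_0-2\ell^2)$. The fourth identity in \eqref{eq:id} says that $-2\re((1+\alpha)\bar q)=h|\beta|^2-|1+\alpha|^2-1$. Therefore
\[
-|\xi'|^2=2(c_0+c_1-1)\delta_1+(1-c_1)\delta_2+c_1h\varepsilon_2+\nu(t-t_*).
\]
Multiply by $\omega$ and use \eqref{eq:elimt}:
\[
\begin{split}
-\omega|\xi'|^2={}&\bigl[2(c_0+c_1-1)\omega+\nu(1+2t)\bigr]\delta_1+\bigl[(1-c_1)R_*+2(2\ell^2-c_0c_1)t\bigr]\delta_2\\
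&+\nu\,h\varepsilon_1+(c_1\omega+\nu t)\,h\varepsilon_2 .
\end{split}
\]
As before, the frozen coefficients of the four slacks are proportional to $(M,N,P,Q)$. The second is positive, hence so is the third, which is $\nu h_*$. Thus $\nu>0$ and we have an RFB certificate. The Claim is proved.

\step{Step 7: a strict certificate.}
Let $\lambda<\Lambda$ and $(\sigma,\kappa,\mu,\ell)=\lambda(a,K,b,L)$. By \eqref{eq:tri}, $\rho<1$ on $\mathcal S$. Put $\kappa'=\kappa$ if $\kappa>\sigma$. If $\kappa=\sigma$, use compactness to choose $\kappa'>\sigma$ with $\rho<1$ on $\Omega(\sigma,\kappa')\times\Omega(\mu,\ell)$. Define
\[
\ell'=\min\{|\beta|:\ \alpha\in\Omega(\sigma,\kappa'),\ \re\beta\ge\mu,\ \rho(\alpha,\beta)\ge1\}.
\]
The set is nonempty, as $\alpha=\sigma$ and a large real $\beta$ show. The minimum exists because $\rho\ge1$ forces $|1+\alpha|\le1+3|\beta|$. Thus $\ell'>\ell\ge\mu$, and by continuity $(\sigma,\kappa',\mu,\ell')$ is critical.

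Take a certificate for these critical moduli, and use its multipliers with the slacks of $(\sigma,\kappa,\mu,\ell)$. The resulting function is at most $-(\ell'^2-\ell^2)m_4(t)$ on $\mathcal M$, and so at most $-c't$ for some $c'>0$. Moreover, \eqref{eq:id} and $R\le|\beta|^2$ give
\[
h^j(\delta_1+\varepsilon_1+t\varepsilon_2)\le h^j(\ell^2t-\sigma-\mu)\le9\ell^2t-(\sigma+\mu).
\]
Adding a small positive multiple of the left side produces a certificate for $(\sigma,\kappa,\mu,\ell)$ with
\begin{equation}\label{eq:strict}
\Psi\le-c<0\quad\text{on }\mathcal M .
\end{equation}

\step{Step 8: nonlinear operators.}
Replace $A$ by $\lambda(A(x_\star+\cdot)+Bx_\star)$ and $B$ by $\lambda(B(x_\star+\cdot)-Bx_\star)$. Then the step size is $1$, the moduli are $(\sigma,\kappa,\mu,\ell)$, and $x_\star=0$, $0\in A0$, $B0=0$. Let $y_k=x_k$ for FRB and $y_k=2x_k-x_{k-1}$ for RFB, and put $B_k=By_k$. With $A_k\in Ax_k$ for $k\ge1$, the schemes read
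\begin{equation}\label{eq:rec}
x_{k+1}+A_{k+1}=x_k-2B_k+B_{k-1}\quad\text{(FRB)},\qquad x_{k+1}+A_{k+1}=x_k-B_k\quad\text{(RFB)}.
\end{equation}
Write $z_k=(x_k,x_{k-1})$. All constants below depend only on the moduli.

\emph{A bound for square-summable orbits.} Suppose $\sum\|x_k\|^2<\infty$. Redefine $x_k=A_k=0$ for all integers $k\le0$, and recompute $y_k$ and $B_k$. Then $A_k\in Ax_k$ for all $k\in\mathbb Z$. The recursion \eqref{eq:rec} holds except for errors at $k=0,1$, which are bounded by a constant times the original $\|z_0\|$.

Take Fourier transforms $X=\sum x_kq^k$, $\hat A$, $\hat B$, with values in the complexification of $\mathcal H$. The transform of $(y_k)$ is $(2-q)^jX$. With $Z=(2-q)^{-j}\hat B$, both schemes give
\[
\hat A=(q-1)X-q(2-q)Z+F,\qquad \|F\|_{L^2}\le C\|z_0\|,\qquad \|Z\|_{L^2}\le3\ell\|X\|_{L^2}.
\]
Using the multipliers of \eqref{eq:strict}, set
\[
\begin{split}
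\Phi={}&m_1\bigl(\re\inner{\hat A}{X}-\sigma\|X\|^2\bigr)+m_2\bigl(\kappa^2\|X\|^2-\|\hat A\|^2\bigr)\\
&+h^jm_3\bigl(\re\inner ZX-\mu\|X\|^2\bigr)+h^jm_4\bigl(\ell^2\|X\|^2-\|Z\|^2\bigr).
\end{split}
\]
Each $m_i$ is a nonnegative combination of $1$ and $|1-q|^2=2t$. By Parseval's identity, the weight $1$ sums the strong monotonicity and Lipschitz inequalities between the $k$th point and $0$. The weight $|1-q|^2$ sums those between consecutive points. Hence $\int\Phi\,d\theta\ge0$.

If $F=0$ and $X\ne0$, $Z$ are scalars, then $\Phi=|X|^2\Psi(\hat A/X,Z/X,q)\le-c|X|^2$. The bound $\Phi\le-c\|X\|^2$ extends to $X=0$ by continuity, and to vectors by summing over orthonormal coordinates. Restoring $F$ and integrating, we find
\[
0\le-c\|X\|_{L^2}^2+C\|F\|_{L^2}\bigl(\|X\|_{L^2}+\|F\|_{L^2}\bigr).
\]
So the original orbit satisfies $\sum_{k\ge0}\|z_k\|^2\le C_0\|z_0\|^2$ for some $C_0>1$. Applying this to each tail of the orbit gives
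\begin{equation}\label{eq:exp}
\|z_k\|^2\le C_0(1-1/C_0)^k\|z_0\|^2 .
\end{equation}

\emph{Every orbit is square-summable.} For $\tau\in[0,1]$ let $B^\tau=\tau B+(1-\tau)\mu I$. If $\kappa<\infty$, let $A^\tau=\tau A+(1-\tau)\sigma I$. If $\kappa=\infty$, define $A^\tau$ by
\[
J_{A^\tau}=\tau J_A+(1-\tau)(1+\sigma)^{-1}I .
\]
All these pairs have the same moduli. For $\kappa=\infty$ this holds because $A$ is maximal and $\sigma$-strongly monotone exactly when $(1+\sigma)J_A$ is firmly nonexpansive on $\mathcal H$, a property preserved by convex combinations. The corresponding maps $T_\tau\colon z_k\mapsto z_{k+1}$ fix $0$, are uniformly Lipschitz, and satisfy $\|T_\tau z-T_{\tau'}z\|\le C|\tau-\tau'|\|z\|$.

Choose $n$ with $C_0(1-1/C_0)^n\le\frac1{16}$. Then choose $\tau_0>0$ such that $\|T_\tau^nz-T_{\tau'}^nz\|\le\frac14\|z\|$ whenever $|\tau-\tau'|\le\tau_0$. If all orbits of $T_\tau$ are square-summable, \eqref{eq:exp} gives $\|T_{\tau'}^nz\|\le\frac12\|z\|$ for these $\tau'$. So all orbits of $T_{\tau'}$ are square-summable too. The property holds at $\tau=0$, because $\rho(\sigma,\mu)<1$, and it reaches $\tau=1$ in finitely many steps. Now \eqref{eq:exp} proves (i).
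\end{proof}

Without strong monotonicity the constant has a closed form. It is the decreasing branch of the curve computed for $A=\gamma J$, $B=J$, with $J$ the rotation by $\pi/2$, in \cite[Theorem~2]{Sh}.

\begin{theorem}[exact constant for monotone operators]\label{thm:curve}
Let $a=b=0$ and $\gamma=\min\{K/L,1\}$. Then Theorem~\ref{thm:main} holds, and
\begin{equation}\label{eq:curve}
\Lambda(0,K,0,L)=\frac1{L\sqrt{(1+\gamma)(3-\gamma)}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $S=(1+\gamma)(3-\gamma)$. For the pair $(i\gamma L,iL)$, the polynomial \eqref{eq:cubic} equals $(1+\gamma)^2L^2\lambda(1-SL^2\lambda^2)$. In view of Step~1, it remains to prove convergence when $S\ell^2<1$, where $\ell=\lambda L$. Normalize around an arbitrary solution as in \eqref{eq:rec}, and put
\[
d_k=x_k-x_{k-1},\qquad e_k=B_k-B_{k-1},\qquad f_k=A_k-A_{k-1}.
\]
If $\gamma<1$, then $\|f_k\|\le\gamma\ell\|d_k\|$. Below, $k\ge1$.

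\step{FRB.}
Let $v_k=d_k+e_{k-1}=-A_k-B_{k-1}$ and $g_k=A_k+B_k=e_k-v_k$. We have $x_k-e_k=x_{k+1}-v_{k+1}$ and $\inner{g_{k+1}}{x_{k+1}}\ge0$. This gives the basic estimate of \cite{MT} in the form
\[
\|x_{k+1}-e_{k+1}\|^2\le\|x_k-e_k\|^2+\|e_{k+1}\|^2-\|v_{k+1}\|^2 .
\]
Next, $v_k=f_{k+1}+(d_{k+1}+2e_k)$. Young's inequality and the parallelogram law yield
\[
(1-\gamma)\|v_k\|^2\le\gamma(1-\gamma)\ell^2\|d_{k+1}\|^2+2\|v_{k+1}\|^2+2\|e_k\|^2-\|d_{k+1}\|^2 .
\]
This also holds for $\gamma=0$, where $f_{k+1}=0$, and for $\gamma=1$, where the right side is a square. Consequently
\[
V_k=(1+\gamma)\|x_k-e_k\|^2+2\|e_k\|^2-(1-\gamma)\|v_k\|^2
\]
satisfies
\[
V_{k+1}-V_k\le(3+\gamma)\|e_{k+1}\|^2-\bigl(1-\gamma(1-\gamma)\ell^2\bigr)\|d_{k+1}\|^2\le-(1-S\ell^2)\|d_{k+1}\|^2 .
\]
Substituting $v_k=e_k-g_k$ and minimizing over $e_k$, we obtain
\[
V_k\ge\frac{1+\gamma}2\|x_k\|^2+(1-\gamma)\inner{g_k}{x_k}-\frac{(1-\gamma)(3+\gamma)}{2(1+\gamma)}\|g_k\|^2\ge\frac{1+\gamma}2(1-S\ell^2)\|x_k\|^2 .
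\]
The last step uses $(1-\gamma)(3+\gamma)\le S$ and, for $\gamma<1$, the bound $\|g_k\|\le(1+\gamma)\ell\|x_k\|$. Hence $(x_k)$ is bounded, the vectors $d_k,e_k,v_k,g_k$ tend to $0$, and $(1+\gamma)\|x_k\|^2=V_k+o(1)$ converges.

Thus the distance to each solution converges. Since $g_k\in(A+B)x_k$ and $A+B$ is maximally monotone, every weak cluster point is a solution. Opial's lemma \cite[Lemma~2.47]{BC} gives weak convergence. Applied to planar pairs, this already proves \eqref{eq:curve}.

\step{RFB.}
Let $W_k=\|x_k\|^2+2\inner{B_{k-1}}{d_k}$ and $r_k=y_k-y_{k-1}=2d_k-d_{k-1}$. Abbreviate $d=d_k$, $d'=d_{k+1}$, $f=f_{k+1}$, so that $e_k=d-d'-f$. Take the inner product of \eqref{eq:rec} with $2x_{k+1}$, and use $\inner{A_{k+1}}{x_{k+1}}\ge0$ and $\inner{B_k}{y_k}\ge0$. This gives
\[
W_{k+1}-W_k\le2\inner{e_k}{d}-\|d'\|^2 .
\]
With $\varpi=\gamma(6+3\gamma-\gamma^2)/S\ge0$, expansion in $d,d',f$ verifies the identity
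\[
\begin{split}
&(1+\gamma)\bigl(2\inner{e_k}{d}-\|d'\|^2+4\inner{f}{d'}\bigr)-(3+\gamma)\|e_k\|^2+(1-\gamma)(3+2\gamma)\Bigl(\frac\gamma S\|d'\|^2-\frac{\|f\|^2}\gamma\Bigr)\\
&\qquad=-\frac{3+\gamma}S\|2d'-d\|^2+\varpi\bigl(\|d\|^2-\|d'\|^2\bigr)-\frac S\gamma\Bigl\|f-\frac\gamma S\bigl(2d-(1-\gamma)d'\bigr)\Bigr\|^2 .
\end{split}
\]
For $\gamma=0$ we have $f=0$, and the terms containing $1/\gamma$ are omitted. On the left, $\inner f{d'}$ and the last summand are nonnegative, and $\|e_k\|\le\ell\|r_k\|$. Therefore
\[
V_k=(1+\gamma)W_k+\frac{3+\gamma}S\|r_k\|^2+\varpi\|d_k\|^2
\]
satisfies
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-(3+\gamma)(S^{-1}-\ell^2)\|r_k\|^2 .
\end{equation}

To see that $V_k\ge0$, replace $B$ by $(1-\tau)B+\tau\ell I$ with $0<\tau<1$, keeping the initial data. The new operator is $\tau\ell$-strongly monotone and $\ell$-Lipschitz, and it vanishes at $0$. Since $\Lambda(0,K,\tau L,L)\ge\Lambda(0,K,0,L)>\lambda$, the case $a+b>0$ of Theorem~\ref{thm:main} shows that the perturbed iterates tend strongly to $0$. By \eqref{eq:descent}, the perturbed $V_k$ decrease to $0$, so they are nonnegative. Letting $\tau\downarrow0$ with $k$ fixed gives $V_k\ge0$.

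Hence $r_k\to0$, and $d_k=\frac12(r_k+d_{k-1})\to0$. The inequalities
\[
\frac{V_1}{1+\gamma}\ge W_k\ge\|x_k\|^2-2\ell\bigl(\|x_k\|+\|d_k-r_k\|\bigr)\|d_k\|
\]
show that $(x_k)$ is bounded. So $(1+\gamma)\|x_k\|^2=V_k+o(1)$ converges. Finally,
\[
A_{k+1}+Bx_{k+1}=-d_{k+1}+Bx_{k+1}-By_k\to0,
\]
and Opial's lemma applies as before.
\end{proof}

\begin{remark}[landscape]\label{rem:landscape}
(i) \emph{Earlier thresholds.} The closest work is \cite{Sh}. The extremal skew pairs, and the case $\beta=i$ of Step~1, come from there. Its planar thresholds are upper bounds for the nonlinear constants, and were matched by a convergence theorem at the value $\frac1{2L}$ for FRB. The main new assertion here is Theorem~\ref{thm:main}(i). Linear convergence of FRB under strong monotonicity was known for $\lambda L<\frac12$ \cite{MT}. For RFB, the range $\lambda L<\frac12$ is described in \cite{CLY} as known for projections and unresolved for proximal maps. An anchored variant reaches that range \cite{LSWZZ}.

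(ii) \emph{The endpoint $K=0$.} For the unconstrained reflected gradient method \cite{M15}, the constant $1/\sqrt3$ is established for affine $B$ in \cite{S}, where the nonlinear case rests on a summability hypothesis. FRB with $A=0$ is Popov's method. As we recall it, the preprint \cite{NTV}, which we could not consult, obtains $1/\sqrt3$ for that method. We claim no priority for this endpoint.

(iii) \emph{Technique.} Step~8 is the homotopy argument for integral quadratic constraints of Megretski and Rantzer \cite{MR}. Such constraints were applied to optimization methods in \cite{LRP}. Constraints between consecutive iterates were used for the optimistic gradient method in \cite{ZBLG}, and a frequency-domain analysis of that method appears in \cite{AP}. The sets $\Omega$ are scaled relative graphs in the sense of \cite{RHY}. These tools do not by themselves make linear instances extremal: the analogous Kalman conjecture fails already for second-order discrete-time systems \cite{CHS}. The exactness comes from the certificates of Steps 3--6.
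\end{remark}

\section{The phase diagram}

When $B$ is only assumed monotone, the minimization defining $\Lambda$ can be carried out further.

\begin{theorem}[nonlinear phase diagram]\label{thm:phase}
Let $b=0$.
\begin{enumerate}
\item[(i)] If $K\le L$, then $\Lambda(a,K,0,L)=\lambda^\star\bigl(a+i\sqrt{K^2-a^2},\,iL\bigr)$.
\item[(ii)] If $K=\infty$ and $a<3L$, then
\[
\frac1\Lambda=\max_{0<t\le2}\frac{L\,g(t)-a}{t},\qquad
g(t)=\begin{cases}2t\sqrt{t(2-t)},&t\le\frac{1+\sqrt3}2,\\[2pt] \sqrt{1+4t},&t\ge\frac{1+\sqrt3}2.\end{cases}
\]
In particular, $\Lambda=2/(3L-a)$ for $\frac53L\le a<3L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $a=0$ both formulas follow from Theorem~\ref{thm:curve}, since $\max g(t)/t=2$. Let $a>0$.

(i) Suppose first that $a<K$. The moduli $(\sigma,\kappa,0,\ell)=(\Lambda a,\Lambda K,0,\Lambda L)$ are critical. Take a touching point with $s_*\ge0$. By the Claim, $\re\alpha_*=\sigma$ and $|\beta_*|=\ell$.

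Assume that $\re\beta_*>0$. Keep $\alpha_*$ fixed, vary $q$ on the unit circle, and solve for $\beta$. By \eqref{eq:push}, the function
\[
|q-1-\alpha_*|^2-\ell^2|2-q|^2
\]
has a local minimum $0$ at $q_*\ne1$. It is a trigonometric polynomial of degree at most one, and its value at $q=1$ is $|\alpha_*|^2-\ell^2\le0$. So it vanishes identically. Then $\alpha_*$ is real with $|\alpha_*|=\ell$, which contradicts $\sigma<\kappa\le\ell$. Hence $\re\beta_*=0$. This excludes the case of Step~3, and Step~4 gives $\beta_*=i\ell$ and $\im\alpha_*>0$.

With $c=\cos\theta$, the points of $\mathcal M$ with $\beta=i\ell$ have
\[
\alpha=t(2\ell s-1)+i\bigl(s-\ell(1+2tc)\bigr).
\]
Assume that $|\alpha_*|<\kappa$. By \eqref{eq:push}, $\re\alpha$ has a local maximum at $\theta_*$, so $s=2\ell t(1+2c)$ there. It follows that
\[
\sigma=-2\ell t^2c/s,\qquad \im\alpha_*=\ell(1-2c^2).
\]
Thus $c<0$, $t>1$ and $\sigma\ge2\ell|c|$. Then $|\alpha_*|^2\ge\ell^2(1+4c^4)>\kappa^2$, a contradiction. Hence $\alpha_*=\sigma+i\sqrt{\kappa^2-\sigma^2}$, as asserted.

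If $a=K$, then $\Lambda(a',K,0,L)\le\Lambda(a,K,0,L)\le\lambda^\star(a,iL)$ for $a'<a$. Let $a'\uparrow a$, and use \eqref{eq:tri} and the continuity of $\rho$.

(ii) For the moduli $\lambda(a,\infty,0,L)$, the set $\mathcal S$ is connected and $\rho(\sigma,0)<1$. So $\lambda\ge\Lambda$ holds exactly when some pair in $\mathcal S$ has a unimodular root. Write $H=q(2-q)=1+2tq$. The condition is that $-t-\re(H\beta)\ge\sigma$ for some $q$ and some $\beta\in\Omega(0,\ell)$.

The maximum of $-\re(H\beta)$ over this half-disk is $\ell|\im H|$ if $\re H=1+2t-2t^2\ge0$, and $\ell|H|$ otherwise. In both cases it equals $\ell g(t)$. Hence $\lambda\ge\Lambda$ if and only if $\lambda(Lg(t)-a)\ge t$ for some $t\in(0,2]$, which is the stated formula. Finally, $g(t)\le\sqrt{1+4t}\le(5+2t)/3$, with equality at $t=2$. So for $a\ge\frac53L$ the maximum is attained at $t=2$.
\end{proof}

\begin{remark}\label{rem:diag}
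(i) Take $L=1$, $a,\gamma\ge0$ and $a^2+\gamma^2\le1$. By Theorem~\ref{thm:phase}(i), the threshold of the single instance $A=aI+\gamma J$, $B=J$ in \cite[Theorem~4]{Sh} is the exact constant of the whole nonlinear class $\mathcal C(a,\sqrt{a^2+\gamma^2},0,1)$. Together with Theorem~\ref{thm:main}, this gives the nonlinear phase diagram asked for in \cite[Remark~3]{Sh}.

(ii) For $K>L$ the worst $B$ need not be skew. If $K=\infty$ and $\frac53L\le a<3L$, the pair $A=aI$, $B=LI$ is extremal. If in addition $a>\frac{3\sqrt3}2L=L\max|\im H|$, every planar pair with $B=LJ$ converges for all step sizes, although $\Lambda$ is finite.

(iii) The theorems determine which step sizes are admissible. They do not identify the best linear rate $\varrho$, nor the constants of subclasses defined by further structure, such as cyclic monotonicity of $A$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{MT} Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30(2):1451--1472, 2020.
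\bibitem{CV} V. Cevher, B. C. V\~u, A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators, \emph{Set-Valued Var. Anal.} 29(1):163--174, 2021.
\bibitem{Sh} Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{CLY} X. Chang, J. Li, J. Yang, Averaged proximal reflected gradient method for monotone variational inequalities, arXiv:2609.06409, 2026.
\bibitem{LSWZZ} J. Li, D. Sun, H. Wang, L. Zhang, W. Zhao, Accelerated reflected splitting with degenerate preconditioning for monotone inclusions, arXiv:2611.36293, 2026.
\bibitem{M15} Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, \emph{SIAM J. Optim.} 25(1):502--520, 2015.
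\bibitem{S} Y. Shehu, A parameter-free adaptive reflected gradient method for monotone variational inequalities, arXiv:2609.18355, 2026.
\bibitem{NTV} N. H. Nguyen, T. Q. Trinh, P. T. Vuong, The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities, preprint, 2026 (cited from memory).
\bibitem{MR} A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, \emph{IEEE Trans. Automat. Control} 42(6):819--830, 1997.
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26(1):57--95, 2016.
\bibitem{ZBLG} G. Zhang, X. Bao, L. Lessard, R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, arXiv:2009.11359, 2020.
\bibitem{AP} I. Anagnostides, I. Panageas, Frequency-domain representation of first-order methods: a simple and robust framework of analysis, arXiv:2109.04603, 2021.
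\bibitem{RHY} E. K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, \emph{Math. Program.} 194:569--619, 2022.
\bibitem{CHS} J. Carrasco, W. P. Heath, M. de la Sen, Second-order counterexample to the discrete-time Kalman conjecture, \emph{Proc. European Control Conference}, 981--985, 2015.
\end{thebibliography}

\end{document}
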